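\documentclass[reqno]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}

\begin{document}

\title{A short proof of the limit theorem behind a test for Zipf's law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a text whose words are drawn independently from a power law on an infinite dictionary.
Chebunin and Kovalevskii test this model by comparing the growth of the number of different words
with a fitted power function. Their main theorem says that the normalised difference converges weakly
to a Gaussian process. We prove this theorem, under the original assumptions, from textbook facts only.
The functional central limit theorem for the number of different words is not quoted but derived:
after a change of time and an averaging, tightness follows from one fourth-moment inequality that holds
on all scales.
\end{abstract}

\section{Introduction}

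A text is modelled as a sequence of independent words from the dictionary $\{1,2,\ldots\}$.
Throughout the paper, word $i$ has probability
\begin{equation}\label{Zipf}
p_i=c\,i^{-1/\theta}\bigl(1+o(i^{-1/2})\bigr), \qquad 0<\theta<1,\quad c>0.
\end{equation}
We may assume that all $p_i$ are positive, since deleting finitely many words of probability zero
preserves (\ref{Zipf}). Let $R_k$ count the different words among the first $k$, with $R_0=0$, and put
\[
C_1=c^{\theta}\Gamma(1-\theta),\qquad a=a_n=C_1n^{\theta}.
\]

Power decay of $p_i$ is known as Zipf's law, and power growth of $R_n$ as Heaps' law.
Bahadur (1960) deduced the second from the first by showing that $\E R_n\sim a_n$ and that
$R_n/\E R_n\to1$ in probability. Karlin (1967) embedded the model in a Poisson process and obtained
the strong law and the central limit theorem.

The functional central limit theorem (FCLT) is due to Chebunin and Kovalevskii (2016) and
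Durieu and Wang (2016). The limit of $(R_{[nt]}-\E R_{[nt]})/\sqrt{\E R_n}$, $0\le t\le1$,
is the continuous centered Gaussian process $Z_\theta$ with covariance
\[
K(s,t)=(s+t)^{\theta}-\max(s^{\theta},t^{\theta}).
\]
For other statistics of the same model, see Chebunin and Zuyev (2020) and Garza and Wang (2024).

Chebunin and Kovalevskii (2019a) built a goodness-of-fit test on the FCLT. Their main result is
Theorem 4.1 below. Its proof draws on the FCLT, on Karlin's strong law, on an expansion of $\E R_n$ from
Chebunin and Kovalevskii (2019b), and on strong consistency of an estimator of $\theta$.
The extension to texts read in both directions (Chebunin and Kovalevskii, 2022) takes the same route.

The hardest step on this route is tightness in the FCLT. The variance of a normalised increment over an
interval of length $h$ can be of order $h^{\theta}$, and the paths have jumps.
Chebunin and Kovalevskii (2016) use Rosenthal's inequality of order $[16/\theta]+1$,
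a discretisation estimate, a case analysis for short intervals and a continuity criterion for Gaussian
processes. Durieu and Wang (2016) use chaining. Both papers also cover regularly varying probabilities
and further statistics, which the test does not need.

We avoid this step as follows. Time in the Poissonized text is measured by the expected number of different
words, and the word count is averaged over one unit of the new time. The result is a continuous process $U$
with two properties. First, its increment over any interval of any length $h$ has fourth central moment
at most $4h^2$, which is Kolmogorov's condition for tightness. Second,
\[
R_k=U(y_k)\quad\mbox{with}\quad y_k=C_1k^{\theta}+o(k^{\theta/2})\ \mbox{ a.s.}
\]
Thus the errors of Poissonization, of averaging and of centering by a power function form a single small
shift of the argument. Two Taylor expansions then finish the proof. We need no expansion of $\E R_n$,
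no strong law for $R_n$, no strong consistency and no Skorokhod topology.

Several ingredients are borrowed. Poissonization and the integral formula for the Poissonized mean are
Karlin's. Using the mean distribution function as a clock is the classical reduction of empirical processes
of non-identically distributed variables (Shorack, 1973). Fourth moments are a standard tool for empirical
processes (Billingsley, 1968); Dong, Feshchenko and Iksanov (2025) apply them to infinite sums of
independent indicators in another model. Our treatment of finite-dimensional distributions follows
Durieu and Wang (2016). The return to discrete time through the modulus of continuity follows
Chebunin and Kovalevskii (2016), and the final linearisation follows Chebunin and Kovalevskii (2019a).
What we add is the use of the process $U$, and the shortcuts that it allows.

Section 2 describes the estimator. Sections 3 and 4 state the limit theorems for a known and for an unknown
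exponent. All proofs are collected in Section 5.

\section{Estimation of the exponent}

Fix $\delta\in(0,1)$ and a finite signed measure $dA$ on $[\delta,1]$ with
\begin{equation}\label{A}
\int dA(t)=0,\qquad \int\log t\,dA(t)=1.
\end{equation}
This includes every weight allowed in Theorem 4.1 of Chebunin and Kovalevskii (2019a). There $A$ is a step
function plus a piecewise continuously differentiable one, it vanishes on $[0,\delta]$ and at $1$, and it
satisfies the second equality in (\ref{A}). With $\log^+x=\max(\log x,0)$, the estimator is
\[
\widehat\theta=\int\log^+R_{[nt]}\,dA(t).
\]
For instance, $\log_2(R_n/R_{[n/2]})$ has this form. Put
\[
V_n(t)=\frac{R_{[nt]}-at^{\theta}}{\sqrt a},\quad 0\le t\le1,
\qquad\qquad \ell(f)=\int u^{-\theta}f(u)\,dA(u).
\]

{\bf Theorem 2.1} {\em Under (\ref{Zipf}) and (\ref{A}),
$\sqrt a\,(\widehat\theta-\theta)-\ell(V_n)\to_p0$.}

\section{Test for a known exponent}

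Write $C(0,b)$ for the space of continuous functions on $[0,b]$ with the supremum norm $\|\cdot\|$,
and $\Rightarrow$ for weak convergence. The empirical bridge $Z_n^0$ is the polygonal line with vertices
\[
Z_n^0(k/n)=\frac{R_k-(k/n)^{\theta}R_n}{\sqrt{R_n}},\qquad 0\le k\le n.
\]

{\bf Theorem 3.1} {\em Under (\ref{Zipf}), $Z_n^0\Rightarrow Z_\theta^0$ in $C(0,1)$, where
$Z_\theta^0(t)=Z_\theta(t)-t^{\theta}Z_\theta(1)$.}

\section{Test for an unknown exponent}

Replacing $\theta$ by its estimate gives the polygonal line $\widehat Z_n$ with vertices
$\widehat Z_n(0)=0$ and
\[
\widehat Z_n(k/n)=\frac{R_k-(k/n)^{\widehat\theta}R_n}{\sqrt{R_n}},\qquad 1\le k\le n.
\]
We read $t^{\theta}\log t$ as $0$ at $t=0$.

\medskip

{\bf Theorem 4.1} (Chebunin and Kovalevskii, 2019a) {\em Under (\ref{Zipf}) and (\ref{A}),
$\widehat Z_n\Rightarrow\widehat Z_\theta$ in $C(0,1)$, where}
\[
\widehat Z_\theta(t)=Z_\theta^0(t)-t^{\theta}\log t\int u^{-\theta}Z_\theta(u)\,dA(u).
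\]

The functional $f\mapsto\int_0^1f^2(t)\,dt$ is continuous on $C(0,1)$, so the limit law of the
omega-squared statistic follows at once.

\medskip

{\bf Corollary 4.1} {\em Under (\ref{Zipf}) and (\ref{A}),
$\int_0^1\widehat Z_n^2(t)\,dt\Rightarrow\int_0^1\widehat Z_\theta^2(t)\,dt$.}

\section{Proofs}

Let $w(f,h)=\sup_{|u-v|\le h}|f(u)-f(v)|$. Apart from the splitting property of the Poisson process and
the law of the iterated logarithm, we use two standard facts (Billingsley, 1968, Theorems 7.2, 8.1, 8.2
and 12.3).

\begin{itemize}
\item {\em Lindeberg's theorem.} For each $n$, take a series of independent centered random variables
bounded by a constant $\varepsilon_n$, where $\varepsilon_n\to0$. If the variances of the sums tend to a
finite limit, then the sums converge weakly to the centered normal law with that variance.
(Truncation reduces series to finite sums.)

\item {\em Kolmogorov's criterion.} Continuous processes $X_n$ on $[0,b]$ with $X_n(0)=0$ and
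$\E(X_n(v)-X_n(u))^4\le{\rm const}\,(v-u)^2$ are tight in $C(0,b)$. A tight sequence converges weakly if its
finite-dimensional distributions do, and it satisfies $w(X_n,h_n)\to_p0$ whenever $h_n\to_p0$.
\end{itemize}

Let the $k$th word of the text be written at the $k$th point $S_k$ of an independent Poisson process of
rate $1$, and set $S_0=0$. By the splitting property, the times $T_i$ at which the words $i=1,2,\ldots$
first appear are independent and exponential with rates $p_i$. The expected number of different words at
time $x$ is
\[
\Phi(x)=\sum_i(1-e^{-p_ix}).
\]
This is a continuous increasing bijection of $[0,\infty)$; call its inverse $\Psi$.
Put $\sigma_i=\Phi(T_i)$ and $M(y)=\#\{i:\sigma_i\le y\}$. Then
\begin{equation}\label{clock}
\E M(y)=y\quad(y\ge0),\qquad R_k=M(\Phi(S_k)).
\end{equation}
With $g(z)=\min(\max(z,0),1)$, define for $y\ge0$
\[
U(y)=\int_{y-1}^{y}M(s)\,ds=\sum_ig(y-\sigma_i),\qquad
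m(y)=\E U(y)=\int_{y-1}^{y}\max(s,0)\,ds.
\]
The process $U$ is continuous, $U(0)=0$, and $m$ is Lipschitz with constant $1$.
Monotonicity of $M$ and the formula for $m$ give
\begin{equation}\label{sandwich}
U(y)\le M(y)\le U(y+1),\qquad 0\le y-m(y)\le 1/2.
\end{equation}

\medskip

{\bf Lemma 5.1} {\em As $x\to\infty$,}
\[
\Phi(x)=C_1x^{\theta}+o(x^{\theta/2}),\qquad
\Phi(S_{[x]})=C_1x^{\theta}+o(x^{\theta/2})\ \mbox{ a.s.}
\]

{\em Proof.} By (\ref{Zipf}), $b_i:=(c/p_i)^{\theta}=i+o(\sqrt i)$. Let $z$ be large. If exactly one of the
inequalities $b_i\le z$ and $i\le z$ holds, then $i\le2z$ and
$|i-z|\le\max_{j\le2z}|b_j-j|=o(\sqrt z)$. Hence
\[
\#\{i:b_i\le z\}=z+\sqrt z\,r(z),\qquad r(z)\to0\ \mbox{ as }z\to\infty.
\]
The function $r$ is bounded on $(0,\infty)$, because the count is locally bounded and vanishes near $0$.
For a standard exponential variable $\xi$ we have $1-e^{-p_ix}={\bf P}(b_i\le(cx/\xi)^{\theta})$.
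Summing over $i$,
\[
\Phi(x)=(cx)^{\theta}\,\E\xi^{-\theta}
+(cx)^{\theta/2}\,\E\bigl[\xi^{-\theta/2}\,r\bigl((cx/\xi)^{\theta}\bigr)\bigr].
\]
Here $\E\xi^{-\theta}=\Gamma(1-\theta)$, and the last expectation tends to $0$ by dominated convergence.
This is the first claim. By the law of the iterated logarithm and since $\theta<1$,
\[
S_{[x]}=x+O(\sqrt{x\log\log x})=x\bigl(1+o(x^{-\theta/2})\bigr)\ \mbox{ a.s.}
\]
Substituting this into the first claim gives the second. \hfill$\Box$

\medskip

{\bf Lemma 5.2} {\em The processes $X_n(u)=(U(au)-m(au))/\sqrt a$ converge weakly in $C(0,2)$
to a centered Gaussian process with covariance $K(u^{1/\theta},v^{1/\theta})$.}

\medskip

{\em Proof.} Let $0\le u\le v\le 2$ and $h=a(v-u)$. The variables
$\eta_i=g(av-\sigma_i)-g(au-\sigma_i)$ are independent and lie between $0$ and $\min(1,h)$. Therefore
\[
(\eta_i-\E\eta_i)^2\le h,\qquad
\sum_i{\bf Var}\,\eta_i\le\sum_i\E\eta_i=m(av)-m(au)\le h.
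\]
Expanding the fourth power for finite sums and applying Fatou's lemma, we get
\[
\E\Bigl(\sum_i(\eta_i-\E\eta_i)\Bigr)^4
\le\sum_i\E(\eta_i-\E\eta_i)^4+3\Bigl(\sum_i{\bf Var}\,\eta_i\Bigr)^2\le h^2+3h^2.
\]
So $\E(X_n(v)-X_n(u))^4\le4(v-u)^2$, and the sequence $X_n$ is tight.

By (\ref{clock}) and (\ref{sandwich}), $\E|M(y)-U(y)|=y-m(y)\le1/2$. In the finite-dimensional distributions
we may thus replace $X_n(u)$ by $(M(au)-au)/\sqrt a$. For $0\le x\le y$,
\[
{\bf cov}(M(x),M(y))=\sum_i\bigl(1-e^{-p_i\Psi(x)}\bigr)e^{-p_i\Psi(y)}
=\Phi\bigl(\Psi(x)+\Psi(y)\bigr)-y.
\]
Since $\Phi(x)\sim C_1x^{\theta}$, we have $\Psi(au)/n\to u^{1/\theta}$, and so
\[
a^{-1}{\bf cov}(M(au),M(av))\to(u^{1/\theta}+v^{1/\theta})^{\theta}-v=K(u^{1/\theta},v^{1/\theta}).
\]
Any fixed linear combination of values of $(M(au)-au)/\sqrt a$ is a sum over $i$ of independent centered
terms bounded by ${\rm const}/\sqrt a$. Lindeberg's theorem and the Cram\'er--Wold device give
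the required finite-dimensional limits. \hfill$\Box$

\medskip

{\bf Lemma 5.3} {\em Let $Y_n(t)=X_n(t^{\theta})$, $0\le t\le1$. Then $Y_n\Rightarrow Z_\theta$ in $C(0,1)$,
and $\|V_n-Y_n\|\to_p0$.}

\medskip

{\em Proof.} The first claim is immediate from Lemma 5.2. By Lemma 5.1,
\[
\Delta_n:=1+\sup_{0\le x\le n}|\Phi(S_{[x]})-C_1x^{\theta}|=o(\sqrt a)\ \mbox{ a.s.}
\]
Fix $t\in[0,1]$. By (\ref{clock}), (\ref{sandwich}) and the continuity of $U$, we have $R_{[nt]}=U(y)$ for
some $y$ between $\Phi(S_{[nt]})$ and $\Phi(S_{[nt]})+1$. This $y$ satisfies $|y-at^{\theta}|\le\Delta_n$.
If $\Delta_n\le a$, then $y/a\in[0,2]$ and
\[
V_n(t)-Y_n(t)=X_n(y/a)-X_n(t^{\theta})+\frac{m(y)-at^{\theta}}{\sqrt a}.
\]
Thus, with probability tending to $1$,
\[
\|V_n-Y_n\|\le w(X_n,\Delta_n/a)+\frac{\Delta_n+1/2}{\sqrt a}.
\]
The right side tends to $0$ in probability, because the sequence $X_n$ is tight. \hfill$\Box$

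\medskip

In particular, $\|V_n\|=O_p(1)$ and $R_n/a=1+V_n(1)/\sqrt a\to_p1$.
From now on, all terms $O_p$ and $o_p$ are uniform in $t$.

\medskip

{\em Proof of Theorem 2.1}

Let $n\ge1/\delta$, so that $R_{[nt]}\ge1$ on $[\delta,1]$. By (\ref{A}),
$\int\log(at^{\theta})\,dA(t)=\theta$. Hence
\[
\widehat\theta-\theta=\int\log\Bigl(1+\frac{t^{-\theta}V_n(t)}{\sqrt a}\Bigr)\,dA(t)
=\frac{\ell(V_n)}{\sqrt a}+O_p(1/a).
\]
The last step uses $|\log(1+z)-z|\le z^2$ for $|z|\le1/2$, and the bound
$|t^{-\theta}V_n(t)|\le\delta^{-\theta}\|V_n\|$ on $[\delta,1]$. \hfill$\Box$

\medskip

{\em Proof of Theorem 3.1}

At the points $k/n$, the polygonal line $Z_n^0$ coincides with
\[
B_n(t)=\frac{R_{[nt]}-t^{\theta}R_n}{\sqrt{R_n}}
=\sqrt{\frac a{R_n}}\,\bigl(V_n(t)-t^{\theta}V_n(1)\bigr).
\]
Put $G_n(t)=Y_n(t)-t^{\theta}Y_n(1)$. Lemma 5.3 gives $G_n\Rightarrow Z_\theta^0$ and $\|B_n-G_n\|\to_p0$.
Each value $Z_n^0(t)$ is a convex combination of values of $B_n$ at points within $1/n$ of $t$. Therefore
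\begin{equation}\label{polygon}
\|Z_n^0-G_n\|\le\|B_n-G_n\|+w(G_n,1/n)\to_p0,
\end{equation}
and $Z_n^0\Rightarrow Z_\theta^0$. \hfill$\Box$

\medskip

{\em Proof of Theorem 4.1}

At the points $k/n$, the polygonal line $\widehat Z_n$ coincides with
\[
\widehat B_n(t)=B_n(t)-\sqrt{R_n}\,\bigl(t^{\widehat\theta}-t^{\theta}\bigr)\quad(0<t\le1),
\qquad \widehat B_n(0)=0.
\]
The functional $\ell$ is bounded in the supremum norm. So Theorem 2.1 and Lemma 5.3 give
$\widehat\theta-\theta=O_p(a^{-1/2})$ and $\sqrt{R_n}\,(\widehat\theta-\theta)=\ell(Y_n)+o_p(1)$.
With probability tending to $1$ we have $\widehat\theta\ge\theta/2$, and then Taylor's formula in the
exponent yields, for $0<t\le1$,
\[
\bigl|t^{\widehat\theta}-t^{\theta}-(\widehat\theta-\theta)\,t^{\theta}\log t\bigr|
\le\tfrac12(\widehat\theta-\theta)^2\sup_{0<s\le1}s^{\theta/2}\log^2s=O_p(1/a).
\]
Consequently $\|\widehat B_n-\widehat G_n\|\to_p0$, where
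\[
\widehat G_n(t)=Y_n(t)-t^{\theta}Y_n(1)-\ell(Y_n)\,t^{\theta}\log t.
\]
The process $\widehat G_n$ is the image of $Y_n$ under a fixed bounded linear operator on $C(0,1)$, and this
operator maps $Z_\theta$ to $\widehat Z_\theta$. Hence $\widehat G_n\Rightarrow\widehat Z_\theta$.
As in (\ref{polygon}),
\[
\|\widehat Z_n-\widehat G_n\|\le\|\widehat B_n-\widehat G_n\|+w(\widehat G_n,1/n)\to_p0,
\]
and therefore $\widehat Z_n\Rightarrow\widehat Z_\theta$. \hfill$\Box$

\bigskip

\footnotesize

{\sc Bahadur, R. R.}, 1960. On the number of distinct values in a large sample from an infinite discrete
distribution. Proceedings of the National Institute of Sciences of India, 26A, Supp. II, 67--75.

{\sc Billingsley, P.}, 1968. Convergence of Probability Measures. Wiley, New York.

{\sc Chebunin, M., Kovalevskii, A.}, 2016. Functional central limit theorems for certain statistics in an
infinite urn scheme. Statistics and Probability Letters, 119, 344--348.

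{\sc Chebunin, M., Kovalevskii, A.}, 2019a. A statistical test for the Zipf's law by deviations from the
Heaps' law. Siberian Electronic Mathematical Reports, 16, 1822--1832.
Theorem numbers refer to the preprint arXiv:1711.01083.

{\sc Chebunin, M., Kovalevskii, A.}, 2019b. Asymptotically normal estimators for Zipf's law.
Sankhya A, 81, 482--492.

{\sc Chebunin, M., Kovalevskii, A.}, 2022. Limit theorems for forward and backward processes of numbers of
non-empty urns in infinite urn schemes. arXiv:2211.04721.

{\sc Chebunin, M., Zuyev, S.}, 2020. Functional central limit theorems for occupancies and missing mass
process in infinite urn models. Journal of Theoretical Probability, DOI 10.1007/s10959-020-01053-6.

{\sc Dong, C., Feshchenko, I., Iksanov, A.}, 2025. Limit theorems for decoupled renewal processes.
arXiv:2510.22847.

{\sc Durieu, O., Wang, Y.}, 2016. From infinite urn schemes to decompositions of self-similar Gaussian
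processes. Electronic Journal of Probability, 21, paper no. 43.

{\sc Garza, J., Wang, Y.}, 2024. A functional central limit theorem for weighted occupancy processes of the
Karlin model. arXiv:2412.02160.

{\sc Karlin, S.}, 1967. Central limit theorems for certain infinite urn schemes.
Journal of Mathematics and Mechanics, 17, No. 4, 373--401.

{\sc Shorack, G. R.}, 1973. Convergence of reduced empirical and quantile processes with application to
functions of order statistics in the non-i.i.d. case. Annals of Statistics, 1, No. 1, 146--152.

\end{document}
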